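\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydefn}[mythm]{Definition}
\newtheorem{myrem}[mythm]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\W{\mathbb W}
\def\F{\mathscr F}
\def\G{\mathscr G}
\def\B{\mathfrak B}
\def\T{\mathcal T}
\def\V{\mathcal V}
\def\law{\mathscr L}
\def\pb{\mathscr P}
\def\d{\mathrm d}
\def\veps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\wt{\widetilde}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Finite branching and strong Markov optimal feedbacks\\ for degenerate control-affine McKean-Vlasov SDEs}
\author{Claude}
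\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of McKean-Vlasov SDEs in $\R^d$ without any ellipticity. The drift is affine in the control, the diffusion is uncontrolled, and the data are bounded with bounded Lipschitz derivatives. The control cost has positive definite Hessian and keeps the control off the boundary of the action set. For every initial law with finite second moment, each optimal control is a Borel feedback. Two solutions of the closed-loop equation, with the same noise and with the law argument frozen at the optimal flow, can separate only on a set which each trajectory meets at most $d$ times. The bound $d$ is attained. We deduce that every optimal flow of marginals is realized by an optimal feedback control whose state is strong Markov in its natural filtration. Under a rank condition on the control directions, the frozen closed-loop equation is pathwise unique along the optimal flow from every time after the initial one.
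\end{abstract}

\section{Introduction}

A planner who steers a large population of interacting particles is led, in the limit, to control an SDE whose coefficients and costs depend on the law of the solution; see \cite{CD}. One would like the optimal policy to be a function of the current state, and one would like this function to determine the motion. This paper is about the second requirement when the noise is degenerate. We consider
\begin{equation}\label{o-1}
\d X_t=\big(b(t,X_t,\law_{X_t})+G(t,X_t)\alpha_t\big)\d t+\sigma(t,X_t,\law_{X_t})\d W_t,\qquad \law_{X_s}=\mu,
\end{equation}
where $X_t\in\R^d$, $\law_{X_t}$ is its law, $W$ is an $m$-dimensional Brownian motion and $\alpha_t\in U\subset\R^k$. The matrices $\sigma$ and $G$ may have any rank. The cost to be minimized is
\begin{equation}\label{o-2}
J=\E\Big[\int_s^T\big(f(t,X_t,\law_{X_t})+\ell(\alpha_t)\big)\d t+g(X_T,\law_{X_T})\Big].
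\end{equation}

Shao \cite{Shao} calls $\alpha_t=F(t,X_t)$ a Markovian feedback control only if the resulting equation is unique in law, and studies the existence of optimal controls of this kind when $\sigma\sigma^*$ is uniformly elliptic. Ellipticity is what makes measurable feedbacks harmless there, as it does for classical SDEs \cite{Ver}. Without it, a bounded feedback may give no solution at all \cite[Remark 2.3]{Shao}, or many. Lacker \cite{Lac} obtained optimal feedbacks without ellipticity from the mimicking theorem of \cite{BS}, but this gives neither uniqueness nor the Markov property of the state. If the data do not depend on the law, Krylov's selection yields an optimal strong Markov process \cite{EKNJ,HL}. That selection changes the marginals, so it can destroy optimality in \eqref{o-2}. Markov and strong Markov processes with prescribed marginals are constructed in \cite{ABG,BCR,RR} under hypotheses on the martingale problem or on the Fokker-Planck equation.

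We show that optimality itself can replace ellipticity. Assume that the data are bounded with bounded Lipschitz derivatives, that $U$ is compact and convex, and that $\ell$ has positive definite Hessian and is steep at $\partial U$. Quadratic costs on $U=\R^k$ are also covered if $G$ does not depend on $x$. Take any optimal control, from any initial law with finite second moment. It is given by a Borel feedback $F$, in general discontinuous. Insert $F$ and the optimal flow $(\mu_t)$ into \eqref{o-1}. Theorem \ref{thm-2} says the following about this equation.
\begin{itemize}
\item Solutions with the same initial value and the same noise can separate only on a set $\B\subset[s,T)\times\R^d$ which every solution meets at most $d$ times.
\item There is a solution with marginals $(\mu_t)$ which is strong Markov in its natural filtration. It is again optimal.
\item Under a rank condition, for instance if $G$ has rank $d$, the set $\B$ is not met after time $s$. The optimal state is then the unique strong solution on $[t,T]$ for every $t>s$.
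\end{itemize}
The bound $d$ is attained, and an optimal feedback with uniqueness in law need not exist (Remark \ref{rem-sharp}).

The core of the paper is Theorem \ref{thm-1}, which to our knowledge is new even without mean field interaction: an optimal trajectory can branch only at a time when the controllability Gramian of its linearization gains rank. Its ancestors are deterministic. Minimizers of a Tonelli problem do not branch after the initial time \cite{CS}, the momentum along them is a Lipschitz function of the position \cite{Mat}, and normal sub-Riemannian geodesics branch where their corank changes \cite{MR}. Non-branching is proved there by solving the Hamiltonian system forward from a position and a momentum. For nondegenerate mean field control, a Lions-Malgrange theorem plays this role \cite{BC,CS2}. This argument is unavailable for stochastic Hamiltonian systems, because the initial data do not determine the martingale part of the adjoint process. Cardaliaguet and Souganidis \cite[Introduction]{CS2} point out the lack of a stochastic counterpart in the infinite dimensional setting of common noise. For additive noise one can instead use flows of one-sided Lipschitz fields, as in \cite{CS1}. These concern Lebesgue almost every starting point, whereas a degenerate optimal state may have a singular law at all times.

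Our proof does not solve the Hamiltonian system. We perturb the control in the \emph{past}, in finitely many directions, and apply Doob's inequality to the resulting second differences of the value function. This shows that the value function is affine up to a quadratic error near the trajectory, in all directions reached so far and uniformly in time. The error constants at different scales are merely bounded in probability, but this is enough to prevent separation.

We do not treat controlled diffusion, active control constraints or common noise, and our data are smoother than in \cite{Shao}. When $b$ or $\sigma$ depends on the law, our uniqueness statements concern the equation with frozen flow, not the nonlinear closed-loop equation. We do not claim that the optimal flow is unique.

Section 2 contains the definitions and hypotheses. Section 3 proves the branching theorem for problems whose data do not depend on the law. Section 4 constructs strong Markov solutions with given marginals and treats the McKean-Vlasov problem.

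\section{Framework}

Let $\pb_q$ be the set of probability measures on $\R^d$ with finite $q$-th moment, and let $\W_1$ be the Wasserstein distance on $\pb_1$. We write $\la\phi,\mu\ra=\int\phi\,\d\mu$, $\|\cdot\|_q$ for the norm of $L^q(\p)$, and $\sigma_j$, $G_i$ for the columns of $\sigma$, $G$. The constant $C$ may change from line to line. A \emph{basis} is a filtered probability space $(\Omega,\F,\{\F_t\},\p)$ satisfying the usual conditions, together with an $\F_t$-Brownian motion $W$.

\begin{mydefn}\label{def-1}
A \emph{control} $\Theta\in\Pi_{s,\mu}$ consists of a basis, a progressively measurable $U$-valued process $\alpha$, and an adapted solution $X$ of \eqref{o-1} on $[s,T]$. It is \emph{optimal} if its cost $J(\Theta)$ equals $V(s,\mu):=\inf_{\Pi_{s,\mu}}J$. It is a \emph{feedback control} if $\alpha_t=F(t,X_t)$, $\d t\otimes\p$-a.e., for a Borel function $F$.
\end{mydefn}

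Let $\G_t=\sigma\{X_r;\,s\le r\le t\}$ be the natural filtration on $C([s,T];\R^d)$, not made right-continuous. We use the strong Markov property in the form in which it appears in Krylov's selection theorem \cite[Chapter 12]{SV}, allowing universally measurable kernels.

\begin{mydefn}\label{def-2}
A law $Q$ on $C([s,T];\R^d)$ is \emph{strong Markov} if there is a universally measurable family of laws $Q_z$, $z\in[s,T]\times\R^d$, with the following property. For every $\G_t$-stopping time $\tau\le T$, the conditional law of $X_{\tau\vee\cdot}$ given $\G_\tau$ under $Q$ is $Q_{(\tau,X_\tau)}$.
\end{mydefn}

A linear functional derivative of $h:\pb_1\to\R$ is a function $\delta h(\mu)(y)$ such that
\[
h(\nu)-h(\mu)=\int_0^1\la\delta h(\mu+\lambda(\nu-\mu)),\nu-\mu\ra\,\d\lambda .
\]
Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $U\subset\R^k$ is compact and convex with nonempty interior. The function $\ell$ is continuous on $U$ and is $C^2$ with positive definite Hessian in the interior, and $|\nabla\ell(a)|\to\infty$ as $a\to\partial U$.
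\item[(H2)] $G$ is bounded and continuous, and $\nabla_xG$ is bounded and Lipschitz in $x$, uniformly in $t$. Each $h\in\{b,\sigma,f,g\}$ is bounded and continuous on $[0,T]\times\R^d\times\pb_1$. The derivatives $\nabla_xh$, $\delta h$ and $\nabla_y\delta h$ exist and are Borel, bounded, and Lipschitz in $(x,y,\mu)$ uniformly in $t$.
\end{itemize}
The next condition is used only in the last part of Theorem \ref{thm-2}.
\begin{itemize}
\item[(H3)] One of the following holds at all $(t,x,\mu)$:
\begin{itemize}
\item[(a)] $G$ has rank $d$;
\item[(b)] $G=G(x)$ is $C^2$, and the vectors $G_i$ and $(\nabla_xG_i)\sigma_j-(\nabla_x\sigma_j)G_i$ span $\R^d$;
\item[(c)] $G$ is constant, $\sigma$ does not depend on $x$, and the vectors $G_i$ and $(\nabla_xb)G_i$ span $\R^d$.
\end{itemize}
\end{itemize}
Case (c) includes systems of kinetic type, in which only the velocity is controlled.

\begin{myrem}
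1) Condition (H1) holds for relaxed controls on a finite action set with an entropy penalty, $U$ being a simplex.

\noindent 2) Let $G=G(t)$, $U=\R^k$ and $\ell(a)=|a|^2/2$, with square integrable controls. Replacing $\alpha$ by $\alpha\mathbf 1_{|\alpha|\le R}$ changes the terms in $f$ and $g$ by at most $C_0\E\int|\alpha|\mathbf 1_{|\alpha|>R}\,\d t$, by the usual $L^1$ stability estimate. So if $R>2C_0$, this replacement strictly improves every control not bounded by $R$. Now choose $\wt\ell\ge\ell$ satisfying (H1) on the ball of radius $R+1$, with $\wt\ell=\ell$ on the ball of radius $R$. The two problems have the same optimal controls, so our results apply to the quadratic cost.
\end{myrem}

\section{Branching of Optimal Trajectories}

In this section $b,\sigma,f,g$ do not depend on the law. We assume (H1) and
\begin{itemize}
\item[(A)] $b$, $\sigma$ and $G$ satisfy the conditions imposed on $G$ in (H2). The function $g$ is bounded, Lipschitz and semiconcave. The function $f$ is Borel, and $f(t,\cdot)$ is bounded, Lipschitz and semiconcave with a constant $c(t)$, where $c\in L^1([0,T])$.
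\end{itemize}
Here $h$ is semiconcave with constant $c$ if $h-c|\cdot|^2$ is concave.

Put $v(s,x)=V(s,\delta_x)$. We use the following classical facts \cite{EKNJ,HL}. The function $v$ is bounded and continuous, $V(s,\mu)=\la v(s,\cdot),\mu\ra$, and optimal controls exist. For every control, the bounded continuous process
\begin{equation}\label{a-1}
\V_t=\int_s^t\big(f(r,X_r)+\ell(\alpha_r)\big)\d r+v(t,X_t)
\end{equation}
is a submartingale, and it is a martingale if and only if the control is optimal. The case of unbounded $c$ follows by passing from $f\mathbf 1_{c\le n}$ to $f$, since the costs converge uniformly over all controls.

Given a control, write $G_t=G(t,X_t)$ and let $\Phi$ solve
\[
\d\Phi_t=\nabla_x(b+G\alpha_t)(t,X_t)\Phi_t\,\d t+\sum_j\nabla_x\sigma_j(t,X_t)\Phi_t\,\d W^j_t,\qquad\Phi_s=I .
\]
The matrix $\Phi_t$ is invertible, and $\sup_t(|\Phi_t|+|\Phi_t^{-1}|)$ has moments of all orders.

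\begin{mylem}\label{lem-1}
Let $z\in\R^d$, and let $\beta$ be progressively measurable with $\alpha+\beta\in U$. Let $\wt X$ be the state, on the same basis, with control $\alpha+\beta$ and initial value $X_s+z$. Put $\rho=|z|+\int_s^T|\beta_r|\d r$. Then $\|\sup_t|\wt X_t-X_t|\|_q\le C_q\|\rho\|_q$ for $1\le q<\infty$, and
\begin{equation}\label{a-2}
\Big\|\sup_t\Big|\wt X_t-X_t-\Phi_t\Big(z+\int_s^t\Phi_r^{-1}G_r\beta_r\,\d r\Big)\Big|\Big\|_2\le C\|\rho\|_4^2 .
\end{equation}
\end{mylem}

\begin{proof}
Let $\Delta=\wt X-X$. On an interval $[t,t+h]$, the Burkholder-Davis-Gundy inequality gives
\[
\|\sup|\Delta|\|_q\le\|\Delta_t\|_q+C\|\rho\|_q+C_q\sqrt h\,\|\sup|\Delta|\|_q .
\]
Taking $h$ small and iterating proves the first bound. The process in \eqref{a-2} starts from zero and solves the linear equation for $\Phi$ with forcing terms. These are bounded by $C|\Delta|^2+C|\Delta||\beta|$ in the drift and by $C|\Delta|^2$ in the diffusion. The same argument gives \eqref{a-2}.
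\end{proof}

If $h$ is Lipschitz and semiconcave with constant $c$, then
\begin{equation}\label{a-3}
h(y^+)+h(y^-)-2h(y)\le c\big(|y^++y^--2y|+|y^+-y|^2+|y^--y|^2\big).
\end{equation}
Apply this and Lemma \ref{lem-1} to the initial values $x\pm z$, with a control optimal for $x$. It follows that $v(t,\cdot)$ is Lipschitz and semiconcave with a constant $K$ independent of $t$. The superdifferential
\[
\partial v(t,x)=\{p\in\R^d;\ v(t,y)\le v(t,x)+p\cdot(y-x)+K|y-x|^2\ \text{for all }y\}
\]
is nonempty, convex, compact and bounded by $K$, and its graph is closed in $(t,x,p)$. Let $p(t,x)$ be its lexicographically largest element. This is a Borel function. Since $p(t,x)$ is an extreme point of $\partial v(t,x)$, it is a limit of gradients $\nabla v(t,x_n)$ with $x_n\to x$; see \cite[Theorem 3.3.6]{CS}.

By (H1), $a\mapsto q\cdot a+\ell(a)$ has a unique minimizer $A(q)=(\nabla\ell)^{-1}(-q)$, which lies in the interior of $U$. The map $A$ is $C^1$. Define
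\[
F(t,x)=A\big(G(t,x)^*p(t,x)\big).
\]
This Borel function takes values in a compact convex set $U_0\subset\operatorname{int}U$. The closed-loop equation is
\begin{equation}\label{cl}
\d X_t=(b+GF)(t,X_t)\,\d t+\sigma(t,X_t)\,\d W_t .
\end{equation}

\begin{myprop}\label{prop-1}
Assume $\mathrm{(H1)}$ and $\mathrm{(A)}$. A control is optimal if and only if $\alpha_t=F(t,X_t)$, $\d t\otimes\p$-a.e. Thus the optimal states are exactly the weak solutions of \eqref{cl}.
\end{myprop}

\begin{proof}
\textbf{Step 1.} Let the control be optimal and put $p_r=p(r,X_r)$. Let $t$ be a Lebesgue point of $r\mapsto(\alpha_r,\ell(\alpha_r),p_r)\in L^1(\p)$. Replace $\alpha$ by $a=F(t,X_t)$ on $[t,t+h]$. By Lemma \ref{lem-1}, the new state satisfies $\|\sup|\wt X-X|\|_2\le Ch$ and
\[
\wt X_{t+h}-X_{t+h}=hG_t(a-\alpha_t)+o(h)\quad\text{in }L^1(\p).
\]
Since $\wt\V$ is a submartingale, $\V$ is a martingale and $\wt\V_t=\V_t$,
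\[
0\le\E[\wt\V_{t+h}-\V_{t+h}]\le h\,\E\big[p_{t+h}\cdot G_t(a-\alpha_t)+\ell(a)-\ell(\alpha_t)\big]+o(h).
\]
Divide by $h$ and let $h\to0$ along a sequence for which $p_{t+h}\to p_t$ in $L^1$. As $a$ is the unique minimizer of $a'\mapsto p_t\cdot G_ta'+\ell(a')$, we get $\alpha_t=a$ a.s.

\textbf{Step 2.} Fix $t<T$ and $x$. Let $e(t,x,h)=\E\V_{t+h}-v(t,x)\ge0$, computed for the constant control $F(t,x)$ started at $(t,x)$. We claim that $e\le Ch$ uniformly, and that $e(t,x,h)=o(h)$.

Choose differentiability points $x_h$ of $v(t,\cdot)$ with $|x_h-x|\le h^2$ and $\nabla v(t,x_h)\to p(t,x)$. Let $X^h$ be optimal from $(t,x_h)$, with matrix $\Phi^h$, and put $p^h_r=p(r,X^h_r)$. Compare the constant control with this one on the same basis. By Step 1, Lemma \ref{lem-1} and the Lipschitz continuity of $\ell$ on $U_0$,
\begin{equation}\label{a-4}
e(t,x,h)\le Ch^2+C\,\E\int_t^{t+h}|F(r,X^h_r)-F(t,x)|\,\d r\le Ch .
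\end{equation}
Next use the control process of $X^h$ from the initial point $x_h+z$. For $r\in[t,t+h]$, the submartingale property gives
\[
v(t,x_h+z)-v(t,x_h)\le\E[p^h_r\cdot\Phi^h_rz]+C|z|\int_t^{t+h}c+C|z|^2 .
\]
Let $z\to0$ and use $\E|\Phi^h_r-I|\le C\sqrt h$. We obtain $\E p^h_r\to p(t,x)$ as $h\to0$, uniformly in $r\in[t,t+h]$.

Let $\pi_h$ be the law of $p^h_r$ with $r$ uniform on $[t,t+h]$. Any limit point of $\pi_h$ is carried by $\partial v(t,x)$, because the graph is closed. Its barycenter is the extreme point $p(t,x)$, so it is the Dirac mass there. Hence the integral term in \eqref{a-4} is $o(h)$, which proves the claim.

\textbf{Step 3.} Let $\alpha_t=F(t,X_t)$. Freezing the control at $\alpha_t$ on $[t,t+h]$ and using Lemma \ref{lem-1}, we find
\[
0\le\E\V_{t+h}-\E\V_t\le\E\,e(t,X_t,h)+C\,\E\int_t^{t+h}|\alpha_r-\alpha_t|\,\d r .
\]
So $t\mapsto\E\V_t$ is Lipschitz. By Step 2 and dominated convergence, its right derivative vanishes at every Lebesgue point of $r\mapsto\alpha_r\in L^1(\p)$. It is therefore constant, and the control is optimal.
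\end{proof}

For a solution $X$ of \eqref{cl} on $[s,T]$, let $\mathcal R_t$ be the range of the controllability Gramian $\int_s^t\Phi_r^{-1}G_r(\Phi_r^{-1}G_r)^*\d r$. Then $\mathcal R_s=\{0\}$ and, by continuity of the integrand,
\[
\mathcal R_t=\operatorname{span}\{\Phi_r^{-1}G_ru;\ s\le r\le t,\ u\in\R^k\},\qquad t>s .
\]
These spaces increase with $t$. The set of \emph{critical times} of $X$ is
\[
\T=\{t\in[s,T);\ \mathcal R_{t'}\ne\mathcal R_t\ \text{for all }t'\in(t,T]\}.
\]
The function $t\mapsto\dim\mathcal R_t$ is left-continuous, because rank is lower semicontinuous. So $\T$ consists of those of the stopping times $\inf\{t;\,\dim\mathcal R_t\ge j\}$, $1\le j\le d$, which are smaller than $T$. In particular $\T$ has at most $d$ elements.

\begin{mythm}[Branching times]\label{thm-1}
Assume $\mathrm{(H1)}$ and $\mathrm{(A)}$. Let $X$ and $X'$ solve \eqref{cl} on $[s,T]$ on the same basis, with $X_s=X'_s$. Let
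\[
\tau=\inf\{t;\ X_t\ne X'_t\}\wedge T
\]
be their separation time. Then almost surely either $\tau=T$, or $\tau$ is a critical time of $X$.
\end{mythm}

\begin{proof}
Fix bounded functions $\phi_1,\phi_2,\dots$ whose span is dense in $L^2([s,T];\R^k)$. Let $B_N$ be the closed unit $\ell^1$ ball of $\R^N$. Define random linear maps $L^N_t:\R^N\to\R^d$ by
\[
L^N_tz=\sum_{i=1}^Nz_i\int_s^t\Phi_r^{-1}G_r\phi_i(r)\,\d r .
\]
For each $(t,\omega)$, the range of $L^N_t$ is contained in $\mathcal R_t$, with equality for large $N$.

\textbf{Step 1.} We localize. Let $E_{N,n}$ be the event that $\tau+1/n\le T$ and
\begin{equation}\label{a-5}
\Phi_r^{-1}G_ru\in L^N_t(nB_N)\qquad\text{for all }r,t\in[\tau,\tau+1/n],\ |u|\le1 .
\end{equation}
These events cover $\{\tau<T,\ \tau\notin\T\}$. Indeed, on the latter event $\mathcal R_t=\mathcal R_\tau$ for $t$ in a right neighborhood of $\tau$. There, the vectors $\Phi_r^{-1}G_ru$ are bounded and belong to $\mathcal R_\tau$, and $L^N_t$ maps into $\mathcal R_\tau$. For large $N$, $L^N_\tau$ maps onto $\mathcal R_\tau$. By continuity, $L^N_t$ has a uniformly bounded right inverse on $\mathcal R_\tau$ for $t\ge\tau$ close to $\tau$.

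It thus suffices to fix $N,n$ and prove that $E=E_{N,n}$ is null. Write $L_t=L^N_t$. Lemma \ref{lem-2} below gives a family of random variables $\xi_\veps$, for small $\veps>0$, which is bounded in probability and satisfies a.s.
\begin{equation}\label{flat}
\big|v(t,X_t+\Phi_tL_tz)-v(t,X_t)-p(t,X_t)\cdot\Phi_tL_tz\big|\le\xi_\veps\,\veps^2,\qquad t\in[s,T],\ z\in\veps B_N .
\end{equation}

\textbf{Step 2.} We locate $X'$ relative to $X$. Put
\[
\beta_t=F(t,X'_t)-F(t,X_t),\qquad\tau_\veps=\inf\Big\{t;\ \int_s^t|\beta_r|\,\d r\ge\veps\Big\}\wedge T .
\]
Clearly $\beta=0$ on $[s,\tau]$. Conversely, the state equation has a unique solution for a given control process, so $X=X'$ up to time $\lim_{\veps\to0}\tau_\veps$. Hence $\tau_\veps\downarrow\tau$ a.s.

Apply Lemma \ref{lem-1} to the perturbation $\beta\mathbf 1_{[s,\tau_\veps]}$, for which $\rho\le\veps$. The perturbed state equals $X'$ up to $\tau_\veps$. So there is a family $(\eta_\veps)$, bounded in $L^2$, such that for $\tau\le t\le\tau_\veps$
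\[
|X'_t-X_t|\le\eta_\veps\veps,\qquad\Big|X'_t-X_t-\Phi_t\int_\tau^t\Phi_r^{-1}G_r\beta_r\,\d r\Big|\le\eta_\veps\veps^2 .
\]
From now on we work pathwise on $E$, with $\tau\le t\le\tau_\veps\wedge(\tau+1/n)$. By \eqref{a-5} and convexity, the last integral equals $L_tz$ for some $z\in n\veps B_N$. Thus
\begin{equation}\label{a-6}
|X'_t-X_t-\Phi_tL_tz|\le\eta_\veps\veps^2 .
\end{equation}

\textbf{Step 3.} We compare the two controls. Put $p=p(t,X_t)$ and $p'=p(t,X'_t)$, and let $u\in\R^k$ be a unit vector. By \eqref{a-5} with $r=t$, we have $G_tu=\Phi_tL_t\zeta$ for some $\zeta\in nB_N$. Use in turn the definition of $\partial v$, then \eqref{a-6}, then \eqref{flat} at scale $2n\veps$:
\begin{align*}
\veps\,p'\cdot G_tu+C\veps^2&\ge v(t,X'_t+\veps G_tu)-v(t,X'_t)\\
&\ge v\big(t,X_t+\Phi_tL_t(z+\veps\zeta)\big)-v(t,X_t+\Phi_tL_tz)-2K\eta_\veps\veps^2\\
&\ge\veps\,p\cdot G_tu-8n^2\xi_{2n\veps}\,\veps^2-2K\eta_\veps\veps^2 .
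\end{align*}
Since $u$ is arbitrary, $|G_t^*(p-p')|\le(C+8n^2\xi_{2n\veps}+2K\eta_\veps)\veps$. The map $A$ is Lipschitz on bounded sets, so
\begin{equation}\label{a-7}
|\beta_t|\le C\big(|G_t^*(p-p')|+|X'_t-X_t|\big)\le\Xi_\veps\,\veps,
\end{equation}
where $\Xi_\veps=C(1+n^2\xi_{2n\veps}+\eta_\veps)$ does not depend on $t$. The family $(\Xi_\veps)$ is bounded in probability.

\textbf{Step 4.} Let $\veps\to0$ along a fixed sequence. On $E$ we eventually have $\tau_\veps<\tau+1/n\le T$, and then \eqref{a-7} gives
\[
\veps=\int_\tau^{\tau_\veps}|\beta_t|\,\d t\le(\tau_\veps-\tau)\,\Xi_\veps\,\veps .
\]
Hence $\Xi_\veps\to\infty$ a.s.\ on $E$. Since $(\Xi_\veps)$ is bounded in probability, $\p(E)=0$.
\end{proof}

\begin{mylem}\label{lem-2}
In the setting of Theorem \ref{thm-1}, for each $N$ there are $\veps_0>0$ and a family $(\xi_\veps)_{0<\veps\le\veps_0}$, bounded in probability, for which \eqref{flat} holds.
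\end{mylem}

\begin{proof}
The control $\alpha_t=F(t,X_t)$ takes values in $U_0$. So for $i\le N$ and small $\veps$, the controls $\alpha\pm\veps\phi_i$ take values in a fixed compact convex subset of $\operatorname{int}U$, on which $\nabla^2\ell$ is bounded. Let $X^\pm$ be their states from $X_s$, and let $\V^\pm$ be the processes \eqref{a-1}. By Proposition \ref{prop-1}, $\V$ is a martingale. Therefore
\[
S_t=\V^+_t+\V^-_t-2\V_t
\]
is a continuous submartingale with $S_s=0$. Write $S=D+I$, where
\[
D_t=v(t,X^+_t)+v(t,X^-_t)-2v(t,X_t)
\]
and $I_t$ is the corresponding second difference of the running costs. By Lemma \ref{lem-1},
\[
\E\sup_t\big(|X^+_t+X^-_t-2X_t|+|X^+_t-X_t|^2+|X^-_t-X_t|^2\big)\le C\veps^2 .
\]
So \eqref{a-3} gives $\E\sup_t(I_t\vee0)\le C\veps^2$ and $\E(S_T\vee0)\le C\veps^2$. Doob's inequality for the minimum of a submartingale yields
\[
\p\Big(\inf_tS_t\le-\lambda\veps^2\Big)\le\frac{\E(S_T\vee0)-\E S_s}{\lambda\veps^2}\le\frac C\lambda,\qquad\lambda>0 .
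\]
Thus $\veps^{-2}\sup_t(-D_t)\vee0$ is bounded in probability. By \eqref{a-2} and the Lipschitz continuity of $v$, we may replace $X^\pm_t$ in $D_t$ by $X_t\pm\veps\Phi_tL_te_i$, where $e_i$ is the $i$-th basis vector. We obtain a nonnegative family $(\xi'_\veps)$, bounded in probability, such that for all $t$ and $i\le N$
\begin{equation}\label{a-8}
v(t,X_t+\veps\Phi_tL_te_i)+v(t,X_t-\veps\Phi_tL_te_i)-2v(t,X_t)\ge-\xi'_\veps\,\veps^2 .
\end{equation}

Now fix $(t,\omega)$. Let $\psi(z)$ be the expression inside the absolute value in \eqref{flat}, and put $M=K\sup_t\sup_{z\in B_N}|\Phi_tL_tz|^2$. The function
\[
\chi(z)=K|\Phi_tL_tz|^2-\psi(z)
\]
is convex and nonnegative, by semiconcavity. By \eqref{a-8}, $\chi(\veps e_i)+\chi(-\veps e_i)\le(2M+\xi'_\veps)\veps^2$. So $\chi\le(2M+\xi'_\veps)\veps^2$ at the vertices of $\veps B_N$, and hence on all of $\veps B_N$. This gives \eqref{flat} with $\xi_\veps=2M+\xi'_\veps$.
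\end{proof}

\section{Existence of Strong Markov Optimal Feedback Controls}

\subsection{Solutions with prescribed marginals}

We keep (H1) and (A). In this subsection a \emph{solution} is a weak solution of \eqref{cl}, or its law. A solution \emph{from} $z=(t,x)$ starts at $x$ at time $t$ and is extended as a constant before $t$.

We use standard properties of martingale problems \cite[Chapter 6]{SV}. Solutions are stable under mixing, and under conditioning and concatenation at stopping times. Several solutions with the same initial law can be realized on one basis with one initial value, by the Yamada-Watanabe construction \cite[Section 5.3.D]{KS}. The pairs $(z,P)$, with $P$ a solution from $z$, form a Borel set, and all its sections over $z$ are nonempty by Proposition \ref{prop-1}. So the Jankov-von Neumann theorem \cite[Chapter 7]{BeS} provides a universally measurable choice of a solution from each $z$.

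Let $\B$ be the set of $z=(t,x)$, $t<T$, from which there are two solutions on one basis whose separation time equals $t$ with positive probability. This is a Borel condition on $z$ and the joint law of the two solutions and the Brownian motion. Hence $\B$ is analytic. We say that $X$ \emph{visits} $\B$ at time $t$ if $(t,X_t)\in\B$.

\begin{myprop}\label{prop-2}
Assume $\mathrm{(H1)}$ and $\mathrm{(A)}$.
\begin{itemize}
\item[$\mathrm{(i)}$] Almost surely, a solution visits $\B$ only at its critical times, and hence at most $d$ times.
\item[$\mathrm{(ii)}$] If two solutions on one basis have the same initial value, their separation time satisfies $(\tau,X_\tau)\in\B$ a.s.\ on $\{\tau<T\}$. Consequently, all solutions with a given initial law have the same law up to their first visit to $\B$.
\end{itemize}
\end{myprop}

\begin{proof}
(i) Suppose that, with positive probability, $X$ visits $\B$ at a time outside $\T$. By the measurable section theorem and inner regularity, the same is true of a compact set $\B_0\subset\B$. The set $\{(t,\omega);\,(t,X_t)\in\B_0,\ t\notin\T\}$ is optional. By the optional section theorem \cite{DM}, it contains the graph of a stopping time $\theta$ with $\p(\theta<\infty)>0$.

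For $z\in\B$, choose in a universally measurable way the law of a triple $(X^1,X^2,W)$ as in the definition of $\B$. Enlarge the basis of $X$ as follows. Put $X^1=X^2=X$ up to time $\theta$. After $\theta$, draw $(X^1,X^2)$ from the law chosen for $(\theta,X_\theta)$, conditioned on the increments of $W$ after $\theta$. As in the Yamada-Watanabe construction, $W$ remains a Brownian motion and $X,X^1,X^2$ are solutions on the enlarged basis. The critical times of $X$ are unchanged. With positive probability $X^1$ and $X^2$ separate at $\theta$, and then one of them separates from $X$ at $\theta\notin\T$. This contradicts Theorem \ref{thm-1}.

(ii) Condition the triple $(X,X',W)$ on $\tau$ and on its path up to $\tau$. Almost surely on $\{\tau<T\}$, the conditional law describes two solutions from $(\tau,X_\tau)$, driven by one Brownian motion, which separate at once. So $(\tau,X_\tau)\in\B$. For the last assertion, realize the two solutions on one basis.
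\end{proof}

Thus a solution makes at most $d$ choices. They may depend on its history, and we remove this dependence by averaging. The device is the passage from an occupation measure to a stationary policy, familiar from Markov decision processes \cite{Alt}.

\begin{myprop}\label{prop-3}
Assume $\mathrm{(H1)}$ and $\mathrm{(A)}$. For every solution $P$ on $[s,T]$ there is a strong Markov solution $Q$ with the same one-dimensional marginals.
\end{myprop}

\begin{proof}
\textbf{Step 1.} Let $\theta_i\in[s,T)\cup\{\infty\}$ be the time of the $i$-th visit to $\B$, and put $Z_i=(\theta_i,X_{\theta_i})$. These maps are universally measurable, and whether $\theta_i=t$ is determined by the path up to $t$. Define a finite measure $\nu$ on $\B$ and a kernel $P_z$ by
\begin{equation}\label{b-1}
\nu(\d z)\,P_z(\d\omega)=\sum_{i=1}^dP\big(\theta_i<\infty,\ Z_i\in\d z,\ X_{\theta_i\vee\cdot}\in\d\omega\big).
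\end{equation}
For $\nu$-a.e.\ $z$, the law $P_z$ is a mixture of conditional laws of $P$, hence a solution from $z$. For all other $z\in[s,T]\times\R^d$, let $P_z$ be a solution from $z$ chosen in a universally measurable way.

Define $Q_z$ as follows. Run $P_z$ until the first visit to $\B$ strictly after the starting time. If this visit occurs at $z'$, continue with $P_{z'}$ until the next visit, and so on. After $j$ restarts we have a solution, and the paths restarted $j$ times have at least $j$ visits. By Proposition \ref{prop-2}(i), the procedure ends after at most $d$ restarts. So $Q_z$ is a solution from $z$, and it is universally measurable in $z$. Put $Q=\int Q_{(s,x)}\,\mu(\d x)$, where $\mu$ is the initial law of $P$.

\textbf{Step 2.} We compare the marginals. By Proposition \ref{prop-2}(ii), $P$ and $Q$ agree up to $\theta_1$. Let $\nu_1$ be the common law of $Z_1$ on $\{\theta_1<\infty\}$. Let $\Lambda(z,\cdot)$ be the subprobability law, under $P_z$, of the first point of $\B$ visited after the starting time. By \eqref{b-1}, $\nu=\nu_1+\nu\Lambda$. By Step 1, $\Lambda^{d+1}=0$. Therefore
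\[
\nu=\sum_{j\ge0}\nu_1\Lambda^j=\sum_iQ(\theta_i<\infty,\ Z_i\in\cdot).
\]
For a bounded Borel function $\phi$, write
\[
\phi(X_t)=\phi(X_t)\mathbf 1_{t<\theta_1}+\sum_{i=1}^d\phi(X_t)\mathbf 1_{\theta_i\le t<\theta_{i+1}} .
\]
The first term has the same mean under $P$ and $Q$. Under either law, the sum has mean
\[
\int\mathbf 1_{r\le t}\,\E_{P_{(r,x)}}\big[\phi(X_t);\ \text{no visit to $\B$ in }(r,t]\big]\,\nu(\d r,\d x).
\]
So the marginals agree.

\textbf{Step 3.} Let $\tau\le T$ be a $\G_t$-stopping time, and let $\tau'$ be the first visit to $\B$ at or after $\tau$. Under $Q$, the conditional law of $X_{\tau\vee\cdot}$ given $\G_\tau$ is a solution from $(\tau,X_\tau)$. By Proposition \ref{prop-2}(ii), it agrees with $Q_{(\tau,X_\tau)}$ up to $\tau'$.

For $E\in\G_\tau$, the event $E\cap\{\tau'=\theta_i<\infty\}$ is determined by $\theta_i$ and the path up to $\theta_i$. Given these, the future has law $Q_{Z_i}$, by construction. So after $\tau'$ the conditional law continues with $Q_{(\tau',X_{\tau'})}$, exactly as $Q_{(\tau,X_\tau)}$ does. The two laws are therefore equal.
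\end{proof}

\subsection{The McKean-Vlasov problem}

We return to data which depend on the law.

\begin{mythm}[Optimal strong Markov feedback]\label{thm-2}
Assume $\mathrm{(H1)}$ and $\mathrm{(H2)}$, and let $(s,\mu)\in[0,T)\times\pb_2$. Then $\Pi_{s,\mu}$ contains an optimal control. Let $\Theta$ be any optimal control, with state $X$ and marginals $\mu_t$. There are a Borel function $F:[s,T]\times\R^d\to U$ and an analytic set $\B\subset[s,T)\times\R^d$ such that the following hold for the equation
\begin{equation}\label{b-2}
\d X_t=\big(b(t,X_t,\mu_t)+G(t,X_t)F(t,X_t)\big)\d t+\sigma(t,X_t,\mu_t)\d W_t .
\end{equation}
\begin{itemize}
\item[$\mathrm{(i)}$] $\Theta$ is a feedback control, with $\alpha_t=F(t,X_t)$. Every solution of \eqref{b-2} with marginals $(\mu_t)$ is an optimal feedback control.
\item[$\mathrm{(ii)}$] Every solution of \eqref{b-2} visits $\B$ at most $d$ times, a.s. Two solutions on one basis with the same initial value coincide until they visit $\B$.
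\item[$\mathrm{(iii)}$] There is an optimal feedback control, with the same $F$ and the same marginals, whose state is strong Markov in the sense of Definition \ref{def-2}.
\item[$\mathrm{(iv)}$] Suppose also that $\mathrm{(H3)}$ holds. Then no solution visits $\B$ after its starting time. For every $t\in(s,T)$, equation \eqref{b-2} on $[t,T]$ with initial law $\mu_t$ is pathwise unique, and $X$ is its strong solution. If moreover $b$ and $\sigma$ do not depend on the law, then $F$ is an optimal feedback for $(t,\mu_t)$ whose closed-loop equation is unique in law, as required in \cite{Shao}.
\end{itemize}
\end{mythm}

\begin{proof}
\textbf{Step 1.} For bounded continuous data which are Lipschitz in $(x,\mu)$, a compact action set and $\mu\in\pb_2$, an optimal relaxed control exists by \cite[Theorem 2.2]{Lac}. Replacing it by its barycenter leaves the state unchanged and does not increase the cost. So an optimal control exists in $\Pi_{s,\mu}$.

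By Lemma \ref{lem-3} below, $\Theta$ is also optimal for a problem on $[s,T]$ which satisfies (A) and has coefficients $b(t,x,\mu_t)$, $G$ and $\sigma(t,x,\mu_t)$. Let $F$ and $\B$ be those of that problem. Proposition \ref{prop-1} gives $\alpha_t=F(t,X_t)$. A solution of \eqref{b-2} with marginals $(\mu_t)$ solves \eqref{o-1}, and its cost depends only on $F$ and $(\mu_t)$. This proves (i). Assertions (ii) and (iii) follow from Propositions \ref{prop-2} and \ref{prop-3}.

\textbf{Step 2.} Assume (H3), and consider any solution, say starting at time $s$. We show that $\T=\{s\}$ by the argument used for the Malliavin matrix \cite[Section 2.3]{Nua}. The space $\mathcal R_{s+}=\bigcap_{t>s}\mathcal R_t$ is $\F_s$-measurable, and $\mathcal R_t=\mathcal R_{s+}$ on $(s,\theta]$ for a stopping time $\theta>s$. Let $w$ be a bounded $\F_s$-measurable vector orthogonal to $\mathcal R_{s+}$. Then
\[
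w\cdot\Phi_t^{-1}G_i(t,X_t)=0,\qquad t\in[s,\theta].
\]
In case (b), the martingale part of this process has the continuous integrands
\[
w\cdot\Phi_t^{-1}\big((\nabla_xG_i)\sigma_j-(\nabla_x\sigma_j)G_i\big),
\]
which must vanish on $[s,\theta]$. In case (c), its time derivative $-w\cdot\Phi_t^{-1}(\nabla_xb)G_i$ must vanish. Evaluating at $t=s$ gives $w=0$ in all three cases. Thus $\mathcal R_{s+}=\R^d$ and $\T=\{s\}$. By Proposition \ref{prop-2}(i), $\B$ is not visited after time $s$.

\textbf{Step 3.} Fix $t\in(s,T)$. The restriction of $X$ to $[t,T]$ never visits $\B$. By Proposition \ref{prop-2}(ii), no solution on $[t,T]$ with initial law $\mu_t$ visits $\B$, and pathwise uniqueness holds. The Yamada-Watanabe theorem gives uniqueness in law and shows that the solution is strong. The restriction of $\Theta$ is optimal in $\Pi_{t,\mu_t}$, since otherwise we could replace it by a cheaper control. Finally, if $b$ and $\sigma$ do not depend on the law, then \eqref{b-2} is the closed-loop form of \eqref{o-1}.
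\end{proof}

It remains to linearize the problem. The principle that a mean field optimizer is an equilibrium of an associated game is well known \cite{LL}, \cite[Chapter 6]{CD}. We prove the version we need, with degenerate noise and with interaction in the dynamics.

\begin{mylem}\label{lem-3}
In the setting of Theorem \ref{thm-2}, there are functions $\wt f(t,x)$ and $\wt g(x)$ satisfying $\mathrm{(A)}$ on $[s,T]$ such that $\Theta$ is optimal for the problem with coefficients $b(t,x,\mu_t)$, $G$, $\sigma(t,x,\mu_t)$ and costs $\wt f+\ell$, $\wt g$.
\end{mylem}

\begin{proof}
Coefficients and derivatives written without arguments are evaluated at $(t,X_t,\mu_t)$. Put $\gamma(y)=\E\,\delta g(X_T,\mu_T)(y)$. Consider the linear backward equation
\begin{align*}
\d Y_t&=-\Big[\big(\nabla_x(b+G\alpha_t)\big)^*Y_t+\sum_j(\nabla_x\sigma_j)^*Z^j_t+\nabla_xf+\nabla\kappa_t(X_t)\Big]\d t+\sum_jZ^j_t\,\d W^j_t+\d M_t,\\
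Y_T&=\nabla_xg+\nabla\gamma(X_T),\qquad
\kappa_t(y)=\E\Big[Y_t\cdot\delta b(y)+\sum_jZ^j_t\cdot\delta\sigma_j(y)+\delta f(y)\Big],
\end{align*}
where $M$ is a martingale orthogonal to $W$. Its driver is Lipschitz in $(Y_t,Z_t)\in L^2(\p)$, so the usual contraction argument gives a square integrable solution. Set
\[
\wt f(t,x)=f(t,x,\mu_t)+\kappa_t(x),\qquad\wt g(x)=g(x,\mu_T)+\gamma(x).
\]
By (H2), condition (A) holds with $c(t)=C(1+\E|Y_t|+\E|Z_t|)$. For the dynamics with frozen flow $(\mu_t)$, let $\wt J$ be the cost built from $\wt f+\ell$ and $\wt g$. Let $J^0$ be the same cost without $\kappa$ and $\gamma$.

Let $\Theta'$ be any control for the frozen dynamics with initial law $\mu$, with state $X'$ and marginals $\mu'_t$. At time $s$, choose the basis, initial value and control process of $\Theta$ with probability $1-\veps$, and those of $\Theta'$ with probability $\veps$. Then solve \eqref{o-1}. This gives $\Theta^\veps\in\Pi_{s,\mu}$, with states $X^\veps$ and $X'^{\veps}$ on the two bases, and with marginals $\mu^\veps_t=(1-\veps)\law_{X^\veps_t}+\veps\law_{X'^{\veps}_t}$.

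Put $\Delta=X^\veps-X$ and $\eta_t=\mu^\veps_t-\mu_t$. By Gronwall's inequality, $\sup_t|\Delta_t|$ and $\sup_t|X'^{\veps}_t-X'_t|$ are $O(\veps)$ in $L^4$, and $\sup_t\W_1(\mu^\veps_t,\mu_t)=O(\veps)$. So for $h\in\{b,\sigma,f,g\}$, (H2) gives
\[
h(t,X^\veps_t,\mu^\veps_t)-h=\nabla_xh\,\Delta_t+\la\delta h,\eta_t\ra+O(\veps^2)\quad\text{in }L^2,
\]
uniformly in $t$, and likewise for $G$. Consequently,
\begin{align*}
J(\Theta^\veps)-J(\Theta)={}&\veps\big(J^0(\Theta')-J^0(\Theta)\big)+\la\gamma,\eta_T\ra\\
&+\E\Big[\int_s^T\big(\nabla_xf\cdot\Delta_t+\la\delta f,\eta_t\ra\big)\d t+\nabla_xg\cdot\Delta_T\Big]+O(\veps^2).
\end{align*}
By It\^o's formula for $Y_t\cdot\Delta_t$, the last expectation equals
\[
\int_s^T\big(\la\kappa_t,\eta_t\ra-\E[\nabla\kappa_t(X_t)\cdot\Delta_t]\big)\d t-\E[\nabla\gamma(X_T)\cdot\Delta_T]+O(\veps^2).
\]
If $\phi$, its gradient and the Lipschitz constant of its gradient are bounded by $c$, then
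\[
\la\phi,\eta_t\ra-\E[\nabla\phi(X_t)\cdot\Delta_t]=\veps\la\phi,\mu'_t-\mu_t\ra+O(c\,\veps^2).
\]
Applying this to $\kappa_t$ and $\gamma$, we obtain
\[
0\le J(\Theta^\veps)-J(\Theta)=\veps\big(\wt J(\Theta')-\wt J(\Theta)\big)+O(\veps^2).
\]
Hence $\wt J(\Theta)\le\wt J(\Theta')$.
\end{proof}

\begin{myrem}\label{rem-sharp}
The bound $d$ is attained. Let $b=0$, $\sigma=0$, $f=0$, $s=0$ and $\mu=\delta_0$. Fix $0=t_1<\dots<t_d<T$ and take $U=[-1,1]^d$,
\begin{gather*}
G(t)=\operatorname{diag}\big((t-t_i)\vee0\big)_{i\le d},\qquad\ell(a)=-\sum_i\sqrt{1-a_i^2},\\
g(x,\mu)=\sum_i\Big[\lambda\cos x_i+\Big(\int\tanh y_i\,\mu(\d y)\Big)^2\Big].
\end{gather*}
Conditions (H1) and (H2) hold. Without the squares, the problem splits into $d$ scalar problems, each symmetric under a change of sign. For large $\lambda$, a small constant control beats every control with $X^i_T=0$. Minimizing the control cost for a given nonzero endpoint shows that each optimal scalar trajectory leaves $0$ exactly at time $t_i$ and then keeps its sign. Symmetric mixtures of these trajectories make the squares vanish. So the optimal controls are the mixtures of such trajectories for which the squares vanish.

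For each of them $\kappa=0$ and $\gamma$ is constant. Reversing the sign of the $i$-th coordinate thus gives another solution of \eqref{b-2}, which separates at $t_i$. Hence every optimal state visits $\B$ exactly $d$ times.

Moreover, both signs of the first coordinate have positive probability. Conditioning on this sign gives a second solution of the same closed-loop equation, whichever feedback is used. So no feedback with uniqueness in law is optimal for $(0,\delta_0)$. For $d=1$ the same holds with $G=1$, so the restriction $t>s$ in (iv) is needed. Finally, the sign is $\G_{0+}$-measurable while $X_0$ is constant. So $\G_t$ cannot be replaced by $\G_{t+}$ in (iii); compare the martingale examples in \cite[Section 4]{PRS}.
\end{myrem}

\end{document}
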